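\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fq}{\mathfrak q}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill{$\Box$}\medskip}

\begin{document}

\title{Stochastic linear-quadratic control on a random horizon\\ and branching Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}.
We consider the scalar-state linear-quadratic problem of Hu, Shi and Xu, which has bounded random coefficients, regime switching, and a jump that ends the problem at a random time. We ask when the weight charged on survival to a distant date is forgotten. We assume that the weights are nonnegative, that the control weight is uniformly positive once the cost of the jump is included, and that the system is uniformly stabilizable. No detectability is assumed. To the coefficients we attach a branching diffusion in which the weights mark particles. For terminal weights in $[0,1]$, the solution of the stochastic Riccati equation is comparable, uniformly in the horizon, to the probability of a mark. Its bounded nonnegative solutions on $[0,\infty)$ are in an explicit order-preserving bijection with those of a Fisher--KPP equation. This gives necessary and sufficient conditions for uniqueness and for convergence to the largest solution. In a one-asset hedging problem with constant coefficients and positive branching rate, we find a phase transition that carries Bramson's logarithmic correction.

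\section{Introduction}

Since Bismut \cite{Bi}, stochastic linear-quadratic (LQ) control with random coefficients has been studied through the stochastic Riccati equation (SRE), whose solvability for definite weights is due to Tang \cite{Ta}. If a default at a random time $\tau$ can end the problem before the date $T$, the SRE acquires a jump. Kharroubi, Lim and Ngoupeyou \cite{KLN} solved such an equation for mean-variance hedging. Hu, Shi and Xu \cite{HSX} treated general LQ problems with a scalar state and regime switching. They found a new solvable case, their Singular Case II, in which the control may be free of running cost and absent from the diffusion, provided that it acts on the jump.

Let $G^a$ be the weight charged at default and $G^b$ the weight charged on survival to $T$. In Singular Case II the SRE is solved in \cite{HSX} for $G^b\geq0$, but the control problem only for $G^b\geq\delta>0$. This leads to the following question.
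\begin{quote}
\emph{Survival has exponentially small probability. Does $G^b$ still matter as $T\to\infty$? If so, on how large an event must it be charged for the value to forget it?}
\end{quote}

The simplest example shows that $G^b$ does matter. Let $dX=u\,dM$, where $M$ is the compensated default indicator with constant intensity $\lambda>0$. Take $G^a=1$ and no running cost. The value is $x^2$ if $G^b=1$ and $0$ if $G^b=0$, whatever $T$ is. In between, the SRE before default reads
\[
-dP_t=\lambda P_t(1-P_t)\,dt-\Lambda_t'\,dW_t .
\]
This is the Fisher--KPP equation. By McKean's argument \cite{Mc}, the value for $G^b=\one_\Gamma$ is $x^2$ times the probability that a branching Brownian motion has a particle whose path lies in $\Gamma$.

When the control enters the diffusion, the SRE is rational in $P$ and quadratic in $\Lambda$, and McKean's argument no longer applies. We show that a branching diffusion governs it all the same. We keep the scalar state, bounded coefficients and nonnegative weights of \cite{HSX}. We assume uniform stabilizability and a uniformly positive effective control weight; the latter condition covers the Standard Case and Singular Case II. Our results are the following.
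\begin{enumerate}
\item For $0\leq G^b\leq1$, the solution of the SRE lies between two constant multiples of the probability that some particle is marked. The constants do not depend on $T$ or $G^b$ (Theorem \ref{comparison}).
\item The bounded nonnegative solutions of the SRE on $[0,\infty)$ correspond one to one, and in an order-preserving way, to those of the KPP equation (Theorem \ref{bijection}). There is only one such solution if and only if the population cannot survive forever unmarked (Theorem \ref{unique}).
\item For terminal weights in $[0,1]$, the value converges to the largest such solution if and only if the probability of being alive and unmarked at $T$ tends to zero (Theorem \ref{forget}). This answers the question above.
\item In the one-asset market of \cite{HSX} with constant coefficients and positive branching rate, and with $G^b=\one_{W_T\geq y}$, we locate the transition in $y$ up to a bounded error (Theorem \ref{hedge}).
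\end{enumerate}

For constant deterministic systems, the solutions of the algebraic Riccati equation were classified by Willems \cite{Wi} and Ku\v cera \cite{Ku}. Callier and Willems \cite{CW} characterized the terminal weights that are attracted to the stabilizing solution. Results 2 and 3 are counterparts for random coefficients, with the branching population in the role of the unstable modes.

For random coefficients, Guatteri and Tessitore \cite{GT} and Guatteri and Masiero \cite{GM} constructed the minimal solution on $[0,\infty)$, and \cite{GT} gives sufficient conditions for uniqueness and attractivity. Lin and Touzi \cite{LT} recently proved uniqueness under uniform stabilizability and a uniformly positive state weight. For constant coefficients, Hu, Li, Wang and Xiong \cite{HLWX} obtain convergence under a sharp joint coercivity condition. These papers allow vector states. For a scalar state and random coefficients, we replace the sufficient conditions by necessary and sufficient ones, and we describe all bounded nonnegative solutions when uniqueness fails.

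The closest link between control and branching that we know is due to Schied \cite{Sc}. He solves a control problem with a fuel constraint by superprocesses. There the control acts on the drift only, as it does in our model system below. Driver and Tehranchi \cite{DT} represent KPP equations by a different control problem. Result 1 is similar in spirit to Lyons' comparison of percolation probabilities with capacities \cite{Ly}. The estimates on branching Brownian motion in Section 6 are quoted from the literature. The two steps on which our results rest are a transfer of trajectories between control systems (Lemma \ref{transfer}) and the lower semicontinuity of the cost at infinity under this transfer (Lemma \ref{lsc}).

Section 2 formulates the problem. Section 3 introduces the branching diffusion and proves the comparison. Section 4 classifies the solutions on the infinite horizon, and Section 5 studies the limit $T\to\infty$. Section 6 treats mean-variance hedging.

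\section{Problem formulation}

Let $W$ be an $n$-dimensional Brownian motion with augmented filtration $\mathbb F=(\mathcal F_t)$. Let $\alpha$ be an independent Markov chain on $\mathcal M=\{1,\dots,\ell\}$ with generator $(q_{ij})$. To treat all initial regimes at once, we let $\alpha_0$ charge every state. Write $(\cA_t)$ for the augmented filtration of $(W,\alpha)$, and $\E_t=\E[\,\cdot\,|\cA_t]$. The random time $\tau$ satisfies
\[
\PP(\tau>t\,|\,\cA_\infty)=e^{-\int_0^t\lambda_sds},
\]
where $\lambda\geq0$ is bounded and $\mathbb F$-predictable. This is the usual form of the immersion and intensity hypotheses of \cite{HSX}. Put $M_t=\one_{\tau\leq t}-\int_0^{t\wedge\tau}\lambda_sds$. A family indexed by $i\in\mathcal M$ is evaluated at the current regime when its index is omitted.

The scalar state follows
\begin{equation}\label{state}
dX=(AX_-+B'u)\,dt+(CX_-+Du)'dW+(EX_-+F'u)\,dM\quad\text{on }[0,T\wedge\tau],\qquad X_0=x.
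\end{equation}
The control $u$ is $\mathbb R^m$-valued, square integrable, and predictable for the filtration of $(W,\alpha,M)$. The LQ problem is to minimize
\begin{equation}\label{cost}
\E_0\Big[\int_0^{T\wedge\tau}(QX^2+u'Ru)\,dt+G^a_\tau X_\tau^2\one_{\tau\leq T}+G^bX_T^2\one_{\tau>T}\Big].
\end{equation}
Here $G^b$ is a \emph{terminal weight at $T$}, that is, a variable $g=g^{\alpha_T}$ with each $g^i$ bounded, nonnegative and $\mathcal F_T$-measurable.

\begin{assumption}\label{A1}
For each $i$, the processes $A^i,B^i,C^i,D^i,E^i,F^i,Q^i,R^i,G^{a,i}$ are $\mathbb F$-predictable and bounded on $[0,\infty)\times\Omega$. Moreover $Q^i,R^i,G^{a,i}\geq0$, and for some $\delta>0$,
\[
N^i:=R^i+\lambda G^{a,i}F^i(F^i)'\geq\delta I_m .
\]
\end{assumption}

We first remove the jump, as in \cite{KLN,HSX}, and then the cross term that this creates. Set
\begin{gather*}
e=\lambda G^a(1+E)N^{-1}F,\qquad \kappa=Q+\lambda G^a(1+E)^2-e'Ne,\\
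b=B-\lambda F,\qquad a=A-\lambda E-\tfrac12\lambda-b'e,\qquad c=C-De,\qquad \rho=2a+|c|^2 .
\end{gather*}
Then
\[
Qx^2+u'Ru+\lambda G^a\big((1+E)x+F'u\big)^2=\kappa x^2+(u+ex)'N(u+ex),
\]
and in particular $\kappa\geq Q\geq0$. On $[0,\tau]$ every control agrees with an $(\cA_t)$-predictable one. Let $X^b$ solve \eqref{state} with $dM$ replaced by $-\lambda\,dt$, and put
\[
Y_t=e^{-\frac12\int_0^t\lambda_sds}X^b_t,\qquad v_t=e^{-\frac12\int_0^t\lambda_sds}(u_t+e_tX^b_t).
\]
Integrating out $\tau$ turns \eqref{state}--\eqref{cost} into the problem with state equation
\begin{equation}\label{reduced}
dY=(aY+b'v)\,dt+(cY+Dv)'dW
\end{equation}
and cost $\E_0[\int_0^TL\,dt+G^bY_T^2]$, where $L=\kappa Y^2+v'Nv$. Its system of SREs is
\begin{equation}\label{SRE}
-dP^i=\Big[\rho^iP^i+2(c^i)'\Lambda^i+\kappa^i+\sum_{j}q_{ij}P^j-(\mathcal N^i)'(\mathcal R^i)^{-1}\mathcal N^i\Big]dt-(\Lambda^i)'dW,
\end{equation}
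with $\mathcal N=P(b+D'c)+D'\Lambda$ and $\mathcal R=N+PD'D$. This is equation (3.4) of \cite{HSX} for the solution before the jump, since shifting the control does not change the minimum that defines the generator.

Because $\kappa\geq0$ and $N\geq\delta I_m$, for each terminal weight $g$ the system \eqref{SRE} has a unique solution on $[0,T]$ with $P^i_T=g^i$, $P^i$ bounded and nonnegative, and $\Lambda^i$ square integrable (\cite[Theorem 3.5]{HSX0}, \cite[Theorem 3.4]{HSX}). We write $\cP_{t,T}g=P_t^{\alpha_t}$. Uniqueness gives $\cP_{t,s}\cP_{s,T}=\cP_{t,T}$.

\begin{definition}
A \emph{global solution} is a nonnegative family $(P^i)$ that is bounded on $[0,\infty)\times\Omega$ and solves \eqref{SRE} in the above sense on every $[0,T]$.

A \emph{pair} starting at $t$ is a solution $p=(Y,v)$ of \eqref{reduced} with $Y_t\in L^2(\cA_t)$ and $v$ square integrable on bounded intervals. Its \emph{energy} on $[s,T]$ is $\|p\|^2_{s,T}=\E\int_s^TL$. A pair on $[t,\infty)$ is \emph{stable} if $\E\int_t^\infty(Y^2+|v|^2)\,ds<\infty$.
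\end{definition}

For a stable pair, the function $T\mapsto\E Y_T^2$ and its derivative are integrable, so $\E Y_T^2\to0$.

\begin{assumption}[Uniform stabilizability]\label{A2}
There is a constant $K_0$ such that, for every $t\geq0$, some pair with $Y_t=1$ satisfies $\E_t\int_t^\infty(Y^2+|v|^2)\,ds\leq K_0$.
\end{assumption}

Assumption \ref{A2} holds with $u=0$ if $A=C=E=0$ and $\lambda$ is bounded away from zero. It is therefore automatic for the hedging problem of \cite{HSX} in Singular Case II.

Both assumptions are in force from now on. The letter $K$ denotes constants that may change from line to line but never depend on the times involved. By linearity, every $\xi\in L^2(\cA_t)$ is the initial value of a stable pair with energy at most $K\E\xi^2$.

The next two lemmas use only Assumption \ref{A1}. The first is the usual completion of squares.

\begin{lemma}\label{squares}
Let $P_s=\cP_{s,T}g$ and $\Theta=-\mathcal R^{-1}\mathcal N$. Define the \emph{residual} of a pair by $r=\mathcal R^{1/2}(v-\Theta Y)$. Then
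\begin{equation}\label{CS}
\E_t\Big[\int_t^TL\,ds+P_TY_T^2\Big]=P_tY_t^2+\E_t\int_t^T|r|^2ds .
\end{equation}
For every initial value in $L^2(\cA_t)$, the feedback $v=\Theta Y$ defines a pair, which is therefore optimal.
\end{lemma}
\pf
By It\^o's formula, $P_sY_s^2+\int_t^s(L-|r|^2)$ is a local martingale. For a pair, $\sup_{[t,T]}Y^2$ is integrable. So \eqref{CS} follows by localization, using dominated and monotone convergence.

Since $\int_t^T|\Theta|^2ds<\infty$ almost surely, the closed-loop equation is solved by $Y_t$ times a positive stochastic exponential. For this solution $r=0$, so the local martingale is nonnegative. Hence $\delta\,\E_t\int_t^T|v|^2ds\leq P_tY_t^2$, and $(Y,v)$ is a pair.
\eof

Thus the optimal value of \eqref{cost} is $x^2\cP_{0,T}G^b$, and $\cP_{t,T}$ is order preserving. The lemma also shows that an optimal control exists in Singular Case II without the condition $G^b\geq\delta$.

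\begin{lemma}\label{closed}
Let $g_T$ be terminal weights. Suppose that $\cP_{t,T}g_T$ is bounded uniformly in $t\leq T$, and converges in probability as $T\to\infty$ for each $t$. Then the limit has a version that is a global solution.
\end{lemma}
\pf
Fix $t\leq s$. Let $g,\tilde g$ be terminal weights at $s$, and let $Y,\tilde Y$ be the optimal states starting from $1$ at $t$. Polarizing \eqref{CS} for each of the two weights gives
\[
\cP_{t,s}g-\cP_{t,s}\tilde g=\E_t[(g-\tilde g)Y_s\tilde Y_s].
\]
When $g$ ranges over a bounded set, $\E\int_t^s|v|^2$ stays bounded, and so does $\E Y_s^2$. By the Cauchy--Schwarz inequality, $\cP_{t,s}g\to\cP_{t,s}\tilde g$ in $L^1$ whenever $g\to\tilde g$ boundedly in probability.

Let $P_s=\lim_T\cP_{s,T}g_T$. This is a terminal weight, because $\alpha_s$ is independent of $\mathcal F_s$ and charges every state. Passing to the limit in the flow property gives $P_t=\cP_{t,s}P_s$ for all $t\leq s$.
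\eof

\section{Comparison with a branching diffusion}

Fix a constant $\beta>0$ with $\beta\geq\rho^i+\kappa^i$ for all $i$. The \emph{model system} keeps $a$, $c$ and $\kappa$, but has a scalar control, with $(b,D,N)$ replaced by $(1,0,1/\beta)$. It satisfies Assumption \ref{A2}, with $v=-k_0Y$ for a large constant $k_0$. So the definitions and lemmas of Section 2 apply to it. Its system of SREs is the KPP equation
\begin{equation}\label{KPP}
-d\pi^i=\Big[\rho^i\pi^i-\beta(\pi^i)^2+\kappa^i+2(c^i)'\Lambda^i+\sum_jq_{ij}\pi^j\Big]dt-(\Lambda^i)'dW ,
\end{equation}
and we denote its flow by $\cB_{t,T}$.

Regard the coefficients as functionals of the path of $(W,\alpha)$. Let $\widetilde\PP$ be the law on path space whose density on each $[0,T]$ is $\exp(2\int_0^Tc'dW-2\int_0^T|c|^2dt)$. Under $\widetilde\PP$ the process $W$ has drift $2c$.

\begin{definition}\label{branching}
The \emph{branching diffusion} starts with one particle. Each particle carries a path of $(W,\alpha)$ that evolves according to $\widetilde\PP$. With the rates evaluated along its own path, a particle
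\begin{itemize}
\item splits into two at rate $\beta$;
\item dies with a \emph{mark} at rate $\kappa$;
\item dies without a mark at rate $\beta-\rho-\kappa$.
\end{itemize}
The two children inherit the path and continue it independently. Given a terminal weight $g\leq1$, each particle alive at $T$ is marked independently with probability $g$, evaluated on its path.
\end{definition}

The next lemma is McKean's argument \cite{Mc} in this setting.

\begin{lemma}\label{mckean}
For $g\leq1$, $\cB_{t,T}g$ is the probability that a particle alive at $t$ with the given history, or one of its descendants, is marked during $[t,T]$.
\end{lemma}
\pf
Call this probability $\pi_t$, and let $\eta=2\beta-\rho$ be the total event rate. Conditioning on the first event gives
\[
\pi_t=\widetilde\E_t\Big[e^{-\int_t^T\eta}g+\int_t^Te^{-\int_t^s\eta}\big(\kappa_s+\beta(2\pi_s-\pi_s^2)\big)ds\Big].
\]
By Girsanov's theorem, a solution of \eqref{KPP} evaluated at the current regime has $\widetilde\PP$-drift $-(\rho\pi-\beta\pi^2+\kappa)$. So $\cB_{t,T}g$ satisfies the same integral equation. Its bounded solution is unique by Gronwall's lemma.
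\eof

Below, $\Sigma$ and $\hat\Sigma$ each denote either the original system \eqref{reduced} or the model system, and they may coincide. Their flows are written $\cS$ and $\hat\cS$. The next lemma says that each system can follow the trajectories of the other.

\begin{lemma}[Transfer]\label{transfer}
For each $t$ there is a linear map $p\mapsto\hat p$ from pairs of $\Sigma$ starting at $t$ to pairs of $\hat\Sigma$ with the same initial value. It commutes with restriction to $[t,T]$, and $\Delta=\hat Y-Y$ satisfies
\begin{equation}\label{tr}
\E_t\Big[\Delta_T^2+\int_t^T(\Delta^2+|\hat v|^2)\,ds\Big]\leq K\,\E_t\int_t^T|v|^2ds .
\end{equation}
If $p$ has finite energy on $[t,\infty)$, then so has $\hat p$, and $\E\Delta_T^2\to0$.
\end{lemma}
\pf
If $\Sigma=\hat\Sigma$, take the identity.

Let $\Sigma$ be the original system and $\hat\Sigma$ the model. Put $\hat v=-k_0\Delta$, where
\[
d\Delta=\big((a-k_0)\Delta-b'v\big)ds+(c\Delta-Dv)'dW,\qquad\Delta_t=0 .
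\]
Then $(Y+\Delta,\hat v)$ is a pair of the model. For large $k_0$ the drift of $\Delta^2$ is at most $-\Delta^2+K|v|^2$, which gives \eqref{tr}.

Now let $\Sigma$ be the model and $\hat\Sigma$ the original system. Consider \eqref{SRE} with $\kappa$ replaced by $1$. Its solutions with terminal weight $0$ increase with $T$, and they are uniformly bounded by Assumption \ref{A2}. By Lemma \ref{closed} they converge to a global solution $\Pi$. Let $\Theta$ be the feedback of $\Pi$. Put $\hat v=\Theta\Delta$, where
\[
d\Delta=\big((a+b'\Theta)\Delta-v\big)ds+\Delta(c+D\Theta)'dW,\qquad\Delta_t=0 .
\]
This equation is solved by variation of constants, and $(Y+\Delta,\hat v)$ satisfies \eqref{reduced}. The forcing appears only in the drift. Hence the drift of $\Pi\Delta^2$ is
\[
-\Delta^2-\hat v'N\hat v-2\Pi\Delta v\leq-\tfrac12\Delta^2-\delta|\hat v|^2+2\Pi^2v^2 .
\]
Since $\Pi$ is bounded and nonnegative, localization gives the bound on the integral in \eqref{tr}.

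In both cases the drift of $\Delta^2$ is bounded in absolute value by $K(\Delta^2+|v|^2+|\hat v|^2)$. This gives the bound on $\E_t\Delta_T^2$. If $p$ has finite energy, then so has $\hat p$ by \eqref{tr}. Moreover $T\mapsto\E\Delta_T^2$ is then integrable with an integrable derivative, so it tends to zero.
\eof

\begin{theorem}\label{comparison}
Under Assumptions \ref{A1} and \ref{A2}, there is a constant $K$ such that
\[
K^{-1}\cB_{t,T}g\leq\cP_{t,T}g\leq K\,\cB_{t,T}g
\]
for all $t\leq T$ and all terminal weights $g\leq1$. In particular, the optimal value of \eqref{cost} with $G^b=g$ is comparable to $x^2$ times the probability that some particle is marked.
\end{theorem}
\pf
Let $p$ be the optimal pair of $\Sigma$ with $Y_t=1$, and use $\hat p$ as a competitor for $\hat\Sigma$. We have $\hat Y^2\leq2Y^2+2\Delta^2$ and $\E_t\int_t^T|v|^2ds\leq K\cS_{t,T}g$. So \eqref{tr} gives, for every terminal weight $g$,
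\begin{equation}\label{general}
\hat\cS_{t,T}g\leq K(1+\|g\|_\infty)\,\cS_{t,T}g .
\end{equation}
Apply this in both directions, and use Lemma \ref{mckean}.
\eof

\begin{remark}
Assumption \ref{A2} cannot be dropped. Suppose that $Q\geq\delta$ and that the upper bound holds for $g=0$. Then $\lim_T\cP_{t,T}0$ is a global solution, and its feedback verifies Assumption \ref{A2}.
\end{remark}

\section{Stochastic Riccati equations on the infinite horizon}

Theorem \ref{comparison} holds only up to constants. On the infinite horizon there is an exact correspondence.

\begin{theorem}\label{bijection}
Let Assumptions \ref{A1} and \ref{A2} hold. For every global solution $\pi$ of \eqref{KPP}, the limit
\[
(\cT\pi)_t=\lim_{T\to\infty}\cP_{t,T}\pi_T
\]
exists in $L^1$. The map $\cT$ is a bijection from the global solutions of \eqref{KPP} onto those of \eqref{SRE}, with inverse
\[
(\cT^{-1}P)_t=\lim_{T\to\infty}\cB_{t,T}P_T .
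\]
Both maps preserve order, and $K^{-1}\pi\leq\cT\pi\leq K\pi$ with the constant of Theorem \ref{comparison}.
\end{theorem}

Distinct solutions can be comparable, as are two translates of a travelling wave. The proof therefore needs a finer invariant. Let $\hat P$ be a global solution for $\hat\Sigma$, and let $p$ be a pair of $\Sigma$ with finite energy on $[t,\infty)$. Define its \emph{cost at infinity} by
\[
\fq_{\hat P}(p)=\lim_{T\to\infty}\E[\hat P_TY_T^2]\in[0,\infty].
\]
For $\hat p$ this limit exists by \eqref{CS}. Since $\E\Delta_T^2\to0$, it also exists for $p$ and has the same value. For the same reason, the cost at infinity of any global solution is unchanged by transfer in either direction.

Suppose that $T_k\to\infty$, and that $p^k$ are pairs on $[t,T_k]$ with a common initial value and bounded energies. Extend the controls $v^k$ by zero. Along a subsequence they converge weakly in $L^2$ to the control of a pair $p$ with the same initial value. We then write $p^k\rightharpoonup p$. On bounded intervals the state is a continuous affine function of the control. Hence $Y^k_s\rightharpoonup Y_s$ in $L^2$ for each $s$, and
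\[
\|p\|_{t,\infty}\leq\liminf_k\|p^k\|_{t,T_k}.
\]

\begin{lemma}\label{lsc}
If $p^k\rightharpoonup p$ are pairs of $\Sigma$ as above, and $\hat P$ is a global solution for $\hat\Sigma$, then
\[
\fq_{\hat P}(p)\leq\liminf_k\E\big[\hat P_{T_k}(Y^k_{T_k})^2\big].
\]
\end{lemma}
\pf
We may assume that the right side is a finite limit. Let $\hat r$ and $\hat r^k$ be the residuals of $\hat p$ and $\hat p^k$ with respect to $\hat P$. By \eqref{tr}, the sequences
\[
\|\hat p^k\|_{t,T_k},\qquad\E(\Delta^k_{T_k})^2,\qquad\E[\hat P_{T_k}(\hat Y^k_{T_k})^2]
\]
are bounded. By \eqref{CS}, so are $\E\int_t^{T_k}|\hat r^k|^2$ and $\sup_{t\leq s\leq T_k}\E[\hat P_s(\hat Y^k_s)^2]$.

The transfer is linear and continuous, so $\hat Y^k_s\rightharpoonup\hat Y_s$ for each $s$. It follows that $\fq:=\fq_{\hat P}(p)$ is finite. By \eqref{CS} again, $\hat r$ is square integrable on $[t,\infty)$. Therefore
\[
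\varepsilon_s^2:=\|\hat p\|_{s,\infty}^2+\E\int_s^\infty|\hat r|^2\longrightarrow0\qquad\text{as }s\to\infty .
\]
For any pair $\tilde p$ of $\hat\Sigma$ on $[s,S]$, with residual $\tilde r$, the polarized form of \eqref{CS} gives
\begin{equation}\label{polar}
\big|\E[\hat P_S\hat Y_S\tilde Y_S]-\E[\hat P_s\hat Y_s\tilde Y_s]\big|
\leq\varepsilon_s\Big(\|\tilde p\|_{s,S}^2+\E\int_s^S|\tilde r|^2\Big)^{1/2}.
\end{equation}
We use this inequality twice.

First, let $\tilde p$ be a stable pair with $\tilde Y_s=\hat P_s\hat Y_s$ and energy at most $K\E\tilde Y_s^2$. By \eqref{CS}, $\E\int_s^\infty|\tilde r|^2\leq\|\tilde p\|^2_{s,\infty}$. As $S\to\infty$ the first expectation in \eqref{polar} tends to zero, because $\fq<\infty$ and $\E\tilde Y_S^2\to0$. We obtain
\begin{equation}\label{adjoint}
\E(\hat P_s\hat Y_s)^2\leq K\varepsilon_s^2 .
\end{equation}

Second, take $\tilde p=\hat p^k$ and $S=T_k$. Letting $k\to\infty$ and then $s\to\infty$ gives
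\[
\E[\hat P_{T_k}\hat Y_{T_k}\hat Y^k_{T_k}]\longrightarrow\fq .
\]
The errors $\Delta^k_{T_k}$ need not be small, but they are bounded in $L^2$. So by \eqref{adjoint} the same limit holds with $Y^k=\hat Y^k-\Delta^k$ in place of $\hat Y^k$. The Cauchy--Schwarz inequality now gives $\fq^2\leq\fq\,\lim_k\E[\hat P_{T_k}(Y^k_{T_k})^2]$.
\eof

\noindent\textbf{Proof of Theorem \ref{bijection}:}
Let $\hat P$ be a global solution for $\hat\Sigma$, and put $P^T_t=\cS_{t,T}\hat P_T$. These variables are uniformly bounded, by \eqref{general} with the two systems interchanged.

\emph{Step 1: a variational formula.} We claim that for $\xi\in L^2(\cA_t)$,
\begin{equation}\label{var}
\lim_{T\to\infty}\E[P^T_t\xi^2]=\min_p\big\{\|p\|_{t,\infty}^2+\fq_{\hat P}(p)\big\},
\end{equation}
where $p$ ranges over the finite-energy pairs of $\Sigma$ with $Y_t=\xi$. Each such pair is a competitor for every $T$, so the upper limit is at most the infimum. Next take $T_k$ along which the lower limit is attained, and a weak limit point $p$ of the optimal pairs. By Lemma \ref{lsc}, $\|p\|_{t,\infty}^2+\fq_{\hat P}(p)$ is at most the lower limit. This proves \eqref{var}.

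\emph{Step 2: convergence.} Let $p$ be a minimizer in \eqref{var} for $\xi=1$, and put
\[
J_T=\E_t\Big[\int_t^TL\,ds+\hat P_TY_T^2\Big].
\]
Then $J_T\geq P^T_t$ and $\E[J_T-P^T_t]\to0$. Since $\fq_{\hat P}(p)<\infty$, the pair $\hat p$ has finite energy and a square integrable residual. So $\E_t[\hat P_T\hat Y_T^2]$ converges in $L^1$ by \eqref{CS}. Also $\E[\hat P_T|Y_T^2-\hat Y_T^2|]\to0$. Hence $J_T$ converges in $L^1$, and so does $P^T_t$. By Lemma \ref{closed} the limit $P$ is a global solution for $\Sigma$. The left side of \eqref{var} equals $\E[P_t\xi^2]$.

\emph{Step 3: $\fq_P=\fq_{\hat P}$.} Let $p$ be a finite-energy pair of $\Sigma$. By \eqref{var} at time $s$,
\[
\E[P_sY_s^2]\leq\|p\|_{s,\infty}^2+\fq_{\hat P}(p).
\]
So $\fq_P(p)\leq\fq_{\hat P}(p)$.

Conversely, suppose that $\fq_P(p)<\infty$. Let $p^k$ follow $p$ up to time $k$, and afterwards a minimizer of \eqref{var} started from $Y_k$. These pairs have bounded energies, and $\fq_{\hat P}(p^k)\leq\E[P_kY_k^2]$. Choose $T_k\geq k$ with
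\[
\E[\hat P_{T_k}(Y^k_{T_k})^2]\leq\E[P_kY_k^2]+1/k .
\]
The restrictions of $p^k$ to $[t,T_k]$ converge weakly to $p$. Lemma \ref{lsc} gives $\fq_{\hat P}(p)\leq\fq_P(p)$. By invariance under transfer, the equality $\fq_P=\fq_{\hat P}$ also holds on the pairs of $\hat\Sigma$.

\emph{Step 4: bijectivity.} With $\Sigma=\hat\Sigma$, formula \eqref{var} shows that a global solution is determined by its cost at infinity. The two maps in the theorem are well defined by Step 2, and they preserve this cost by Step 3. Hence they are inverse to each other. They preserve order because the flows do.

\emph{Step 5: the bounds.} By Theorem \ref{comparison}, it suffices to show that every global solution $\pi$ of \eqref{KPP} is at most $1$. Let $h$ solve $-\dot h=\beta h(1-h)$ with $h(T)=\max(1,\|\pi\|_\infty)$. Since $h\geq1$, we have $\rho h-\beta h^2+\kappa\leq\beta h(1-h)$. Therefore
\[
(\pi_t-h(t))\exp\int_0^t\big(\rho-\beta(\pi+h)\big)ds
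\]
is a $\widetilde\PP$-submartingale on $[0,T]$ with a nonpositive terminal value. So $\pi_t\leq h(t)$, and $h(t)\to1$ as $T\to\infty$.
\eof

By Lemma \ref{mckean}, the limits
\[
\underline\pi_t=\lim_{T\to\infty}\cB_{t,T}0,\qquad\overline\pi_t=\lim_{T\to\infty}\cB_{t,T}1
\]
are increasing and decreasing, respectively. The first is the probability that some descendant ever dies with a mark. The second is the probability that this happens or that the descendants survive forever. By Lemma \ref{closed} and Step 5, these are the smallest and the largest global solutions of \eqref{KPP}.

\begin{theorem}\label{unique}
Under Assumptions \ref{A1} and \ref{A2}, $\underline P=\cT\underline\pi$ and $\overline P=\cT\overline\pi$ are the smallest and the largest global solutions of \eqref{SRE}. The global solution is unique if and only if the branching diffusion, run on $[0,\infty)$, almost surely dies out or produces a mark.
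\end{theorem}
\pf
The first claim follows from Theorem \ref{bijection}. So does the equivalence of uniqueness with $\underline\pi=\overline\pi$. The probability of surviving forever without a mark is $\E[\overline\pi_0-\underline\pi_0]$. Restricting to the event that the first particle neither splits nor dies before $t$, we get
\[
\overline\pi_0-\underline\pi_0\geq e^{-Kt}\,\widetilde\E_0[\overline\pi_t-\underline\pi_t].
\]
Thus this probability vanishes if and only if $\underline\pi=\overline\pi$ at all times.
\eof

If $\kappa\geq\delta$, survival to time $T$ without a mark has probability at most $e^{-\delta T}$. For a scalar state, this recovers the uniqueness result of \cite[Proposition 3.4(i)]{LT}.

\section{The stochastic LQ problem with a long horizon}

Let $T\to\infty$ along any sequence, and let $G^b=g_T\leq1$ be arbitrary terminal weights. Write $P^T_t=\cP_{t,T}g_T$.

\begin{theorem}\label{forget}
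Let Assumptions \ref{A1} and \ref{A2} hold. Then $\overline P_0x^2$ is the infimum of the cost on $[0,\tau]$ over the controls with $\E\int_0^\tau(X^2+|u|^2)\,dt<\infty$, and $\limsup_TP^T_0\leq\overline P_0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $P^T_0\to\overline P_0$ in every initial regime.
\item[(b)] The probability that the population is alive at $T$, and that no particle is marked during $[0,T]$, tends to zero.
\item[(c)] There is a constant $K_1$ such that $(\overline\pi_t-K_1P^T_t)^+\to0$ in probability for every $t$.
\end{enumerate}
When they hold, the optimal controls converge in $L^2$, on every bounded interval, to the feedback control of $\overline P$.
\end{theorem}
\pf
Steps 1--3 apply to either system, with $\overline P=\overline\pi$ for the model. In these steps the weights $g_T$ need only be uniformly bounded. Let $U_t$ be the infimum of the energies of the stable pairs with $Y_t=1$. Every such pair satisfies
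\begin{equation}\label{upper}
P^T_t\leq\E_t\int_t^\infty L\,ds+K\E_tY_T^2,
\end{equation}
and the last term tends to zero in $L^1$. In particular $\limsup_T\E P^T_t\leq U_t$.

\emph{Step 1: (c) implies $\E P^T_t\to U_t$.} Let $p^T$ be the optimal pairs with $Y^T_t=1$, and suppose that $p^T\rightharpoonup p$ along a subsequence. Fix $s>t$. By \eqref{CS}, $\E[P^T_s(Y^T_s)^2]\leq\E P^T_t\leq K$. By (c),
\[
\min(\overline\pi_s,K_1P^T_s)^{1/2}\,Y^T_s\rightharpoonup\overline\pi_s^{1/2}\,Y_s\quad\text{in }L^2 .
\]
Hence $\E[\overline\pi_sY_s^2]\leq K$, with $K$ independent of $s$. By Theorem \ref{comparison} and the definition of $\overline\pi$, there is $S>s$ with $\E[(\cS_{s,S}1)Y_s^2]\leq K$.

Follow $p$ on $[t,s]$. Then follow the optimal pair for the terminal weight $1$ on $[s,S]$, whose terminal state has second moment at most $K$. Finally, follow a stable pair given by Assumption \ref{A2}. This produces stable pairs $p^{(s)}$ that agree with $p$ on $[t,s]$ and have bounded energies.

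The energy of a pair is the squared $L^2$ norm of $(\kappa^{1/2}Y,N^{1/2}v)$. In that space $p^{(s)}$ converges weakly to $p$ as $s\to\infty$. By Mazur's lemma, $p$ is a limit in energy norm of stable pairs with initial value $1$. Thus $U_t\leq\|p\|_{t,\infty}^2\leq\liminf\E P^T_t$ along the subsequence. Every subsequence has a further subsequence of this kind, so the claim follows.

\emph{Step 2: identification of $U_t$.} The weights $g_T=\overline P_T$ satisfy (c), by Theorem \ref{bijection}. So Step 1 gives $U_t=\E\overline P_t$. For these weights, \eqref{upper} gives $\overline P_t\leq\E_t\int_t^\infty L\,ds$ for every stable pair with $Y_t=1$. Taking $t=0$ proves the first assertion of the theorem.

For general weights, \eqref{upper} now gives $\limsup_T\E(P^T_t-\overline P_t)^+\leq\|p\|_{t,\infty}^2-U_t$ for every such pair. Hence
\begin{equation}\label{plus}
\E(P^T_t-\overline P_t)^+\longrightarrow0 .
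\end{equation}
This proves $\limsup_TP_0^T\leq\overline P_0$. Together with Step 1, it shows that (c) implies (a).

\emph{Step 3: (a) implies (c).} Let $\overline p=(\overline Y,\overline v)$ be the feedback pair of $\overline P$ with $\overline Y_0=1$. Applying \eqref{CS} on $[0,t]$ to $P^T$ and to $\overline P$ gives
\[
\E[P^T_0-\overline P_0]\leq\E\big[(P^T_t-\overline P_t)\overline Y_t^2\big].
\]
By (a) and \eqref{plus}, $\E[(P^T_t-\overline P_t)^-\overline Y_t^2]\to0$. Since $\overline Y_t>0$, we conclude that $P^T_t\to\overline P_t$ in probability. As $\overline\pi\leq K\overline P$, condition (c) follows.

\emph{Step 4: (a) is equivalent to (b).} By Theorem \ref{comparison}, (c) holds for the original system if and only if it holds for the model. The same is then true of (a). For the model, (a) says that $\cB_{0,T}1-\cB_{0,T}g_T\to0$. By Lemma \ref{mckean}, this is (b).

\emph{Step 5: convergence of the controls.} Assume (c), and take $t=0$ in Step 1. Every weak limit point $p$ has energy $U_0$ and is a limit of stable pairs. For a stable pair, \eqref{CS} shows that its residual with respect to $\overline P$ has squared norm equal to its energy minus $U_0$. Passing to the limit in measure, we see that $p$ has zero residual. So $p=\overline p$.

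Since $\limsup_T\|p^T\|_{0,T}^2\leq U_0=\|\overline p\|_{0,\infty}^2$, the weak convergence is strong. Thus $v^T\to\overline v$ in $L^2$. The states, and hence the original controls, converge on bounded intervals.
\eof

\section{Mean-variance hedging problem}

We take the market of \cite[Section 5]{HSX} with one regime, $m=n=1$, and constants $\mu$, $\sigma$, $F\neq0$ and $\lambda>0$. The wealth follows
\[
dX=u\,(\mu\,dt+\sigma\,dW+F\,dM).
\]
The investor hedges a constant claim $H$. The error is always charged at default, but on survival it is charged only if $W_T\geq y$:
\[
\min_u\E\big[(X_{T\wedge\tau}-H)^2(\one_{\tau\leq T}+\one_{\tau>T,\,W_T\geq y})\big]=V(T,y)\,(x-H)^2 .
\]
Assumptions \ref{A1} and \ref{A2} hold. With $\theta=\sigma/F$, we have
\[
N=\lambda F^2,\qquad\kappa=0,\qquad c=-\theta,\qquad\rho=\lambda-2\mu/F+\theta^2 .
\]
We assume that $\rho>0$. This holds, for instance, if $\mu\geq0$ and the jump is downward. Define
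\[
z(T,y)=\sqrt{2\rho}\,(y+2\theta T)-2\rho T+\tfrac32\log T,\qquad
\gamma=2\theta^2-\rho=\frac{\sigma^2+2\mu F-\lambda F^2}{F^2}.
\]
We write $\asymp$ for equality up to positive constant factors.

Let $Z_t$ be the maximum at time $t$ of a standard branching Brownian motion with binary branching at rate $1$. Put $\zeta_t=\sqrt2\,t-\frac{3}{2\sqrt2}\log t$. We use three known facts.
\begin{itemize}
\item[(B1)] $Z_t-\zeta_t$ converges in law, and the limit has a continuous, strictly increasing distribution function on $\mathbb R$ (Bramson \cite{Br}).
\item[(B2)] $\PP(Z_t\geq\zeta_t+w)\asymp we^{-\sqrt2w}$, uniformly for $t\geq1$ and $1\leq w\leq\sqrt t$ (\cite{Br}; see also \cite{Ma} in dimension one).
\item[(B3)] For fixed $w>\sqrt2$, $\PP(Z_t\geq wt)\asymp t^{-1/2}e^{-(w^2/2-1)t}$ as $t\to\infty$ (Chauvin and Rouault \cite{CR}).
\end{itemize}

\begin{theorem}\label{hedge}
In this market, with $\rho>0$, the largest global solution is the constant
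\[
\overline P=\frac{\lambda F^2\rho}{\mu^2+\lambda F^2\rho}.
\]
\begin{enumerate}
\item[(i)] $V(T,y_T)\to\overline P$ if and only if $z(T,y_T)\to-\infty$. Likewise, $V(T,y_T)\to0$ if and only if $z(T,y_T)\to+\infty$.
\item[(ii)] $V(T,y)\asymp(1+z^+)e^{-z^+}$, uniformly for large $T$ and $z=z(T,y)\leq\sqrt{\rho T}$.
\item[(iii)] If $\theta\geq0$, then as $T\to\infty$,
\[
\begin{cases}
V(T,0)\to\overline P,&\text{if }\sigma^2+2\mu F<\lambda F^2,\\
V(T,0)\asymp T^{-3/2}\log T,&\text{if }\sigma^2+2\mu F=\lambda F^2,\\
V(T,0)\asymp T^{-1/2}e^{-\gamma T},&\text{if }\sigma^2+2\mu F>\lambda F^2.
\end{cases}
\]
\end{enumerate}
\end{theorem}
\pf
Take $\beta=\rho$. The particles then have drift $-2\theta$, split at rate $\rho$, and never die. So $\overline\pi=1$ and $\overline P_t=\lim_T\cP_{t,T}1$. A direct calculation gives $(b+\sigma c)^2-\rho\sigma^2=\mu^2+\lambda F^2\rho$. Hence, for a constant terminal weight, \eqref{SRE} becomes
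\[
-\dot P=\frac{P\big(\lambda F^2\rho-(\mu^2+\lambda F^2\rho)P\big)}{\lambda F^2+\sigma^2P}.
\]
Its positive solutions converge, backward in time, to the stated constant.

By Lemma \ref{mckean} and Brownian scaling,
\[
\cB_{0,T}\one_{W_T\geq y}=\PP\big(Z_{\rho T}\geq\sqrt\rho\,(y+2\theta T)\big)
=\PP\Big(Z_{\rho T}-\zeta_{\rho T}\geq\tfrac1{\sqrt2}\big(z+\tfrac32\log\rho\big)\Big).
\]
By Theorem \ref{comparison}, $V(T,y)$ is comparable to this probability. By Theorem \ref{forget}, it tends to $\overline P$ exactly when this probability tends to $1$. So (i) follows from (B1), and (ii) follows from (B2) and monotonicity in $y$.

For $y=0$ we have $z=\sqrt{2\rho}\,(2\theta-\sqrt{2\rho})T+\frac32\log T$. When $\theta\geq0$, the coefficient of $T$ has the sign of $\gamma$. The first two cases of (iii) follow from (i) and (ii). The third follows from (B3) with $w=2\theta/\sqrt\rho$.
\eof

In (iii) the penalty applies with conditional probability $1/2$ on survival, for all values of the parameters. Yet its long-run effect is either that of a certain penalty or that of none. The same threshold decides uniqueness when the weight is a running one.

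\begin{theorem}
In the same market, with $\rho>0$ and $\theta\geq0$, add the running weight $Q_t=\one_{W_t\geq0}$. Then \eqref{SRE} has a unique global solution if and only if $\sigma^2+2\mu F<\lambda F^2$.
\end{theorem}
\pf
Now $\kappa=Q$, and we take $\beta=\rho+1$. Particles split at rate $\rho+1$ and die at rate $1$. A death is marked exactly when it occurs in $[0,\infty)$. The survival probability is $\rho/(\rho+1)$.

Let $\gamma<0$. On survival, the rightmost particle almost surely has asymptotic speed $\sqrt{2\rho}-2\theta>0$; see \cite{Big}. From some time on, marks therefore occur at total rate at least $1$, so a mark occurs. Theorem \ref{unique} gives uniqueness.

Let $\gamma\geq0$, so that $\theta>0$. The sum of $e^{2\theta w}$ over the positions $w$ of the particles has mean growth rate $-\gamma$, so it is a supermartingale. Hence the descendants of a particle at $-w_0<0$ reach $0$ with probability at most $e^{-2\theta w_0}$. For large $w_0$ this is less than the survival probability. With positive probability, the first particle reaches $-w_0$ before it splits or dies. So survival without a mark has positive probability, and uniqueness fails by Theorem \ref{unique}.
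\eof

\begin{remark}
With $Q=0$, the algebraic Riccati equation has just the two nonnegative roots $0$ and $\overline P$, whereas the SRE has a continuum of nondeterministic global solutions. Indeed, for each $s\geq\sqrt{2\rho}$ the classical KPP wave $\phi$, which increases from $0$ to $1$, solves $\frac12\phi''-s\phi'+\rho\phi(1-\phi)=0$. Then $\pi_t=\phi(W_t+(2\theta-s)t)$ solves \eqref{KPP} with $\beta=\rho$, and Theorem \ref{bijection} carries these waves to distinct solutions of \eqref{SRE}.
\end{remark}

\begin{remark}
The branching interpretation uses that the state is scalar. The transfer uses $N\geq\delta I_m$, so Singular Case I of \cite{HSX} is covered only when this condition also holds. We have not determined the constant factors in Theorem \ref{hedge}(ii) and (iii).
\end{remark}

\end{document}
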